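# On the Optimal Recovery Threshold of Coded $n$-Matrix Multiplication over Large Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known codes for multiplying $n$ matrices in one round, on workers that store a $1/m$ fraction of the input, have recovery threshold $\Theta(m^{\lceil n/2\rceil})$. We show that threshold $n(m-1)+2$ is achievable, for matrices of any size, over every finite field that is large enough in terms of $n$, $m$ and the number of workers $P$. If the field has degree $m$ over a subfield with at least $P$ elements, threshold $n(m-1)+1$ is achievable, and each worker's message is only a $1/m$ fraction of the size of the product. We also prove two converses for codes that encode each matrix separately and decode by adding one term per worker. First, $n(m-1)+1$ workers are necessary when $P\ge n(2m-1)$, even with arbitrary nonlinear encoders and workers. Second, a code that is linear over the whole field, stores $1/m$ of each matrix and tolerates a straggler needs $m^{\lceil n/2\rceil}+m^{\lfloor n/2\rfloor}-1$ workers. This equals the threshold of the $n$-matrix codes of Dutta et al.

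## I. Introduction

Coded computation protects a distributed algorithm against slow or failed workers by giving the workers redundant inputs. Its main performance measure is the *recovery threshold*, the number of responses that always suffices to obtain the result. Suppose each worker can store a $1/m$ fraction of two $N\times N$ matrices. Polynomial codes [2] compute the product with threshold $m^2$ and a total download of $N^2$ symbols. The MatDot codes of Dutta, Fahim, Haddadpour, Jeong, Cadambe and Grover [1] lower the threshold to $2m-1$, but raise the download to $(2m-1)N^2$. Yu, Maddah-Ali and Avestimehr [3] proved that $2m-1$ is optimal among codes that take linear combinations of the MatDot blocks.

Dutta et al. also posed the problem of multiplying $n$ matrices in a single round. Their $n$-matrix codes have threshold

$$\kappa(n,m)=m^{\lceil n/2\rceil}+m^{\lfloor n/2\rfloor}-1. \tag{1}$$

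Their alternative is to run MatDot for $n-1$ rounds. Later codes for matrix chains [4], [5] allow general dimensions and partitions, but their thresholds are also exponential in $n$. It is therefore natural to ask whether one round has to cost exponentially many workers.

This paper shows that over large finite fields it does not. The earlier codes divide each matrix into blocks. We divide each *entry* into digits instead, and call the result a *digit code*. Our contributions are as follows.

- In Section III we obtain threshold $n(m-1)+1$ over fields of degree $m$ over a subfield with at least $P$ elements. Each worker sends $N^2/m$ symbols. For $n=2$, this is the threshold of MatDot with less than twice the download of Polynomial codes.
- In Section IV we obtain threshold $n(m-1)+2$ over every sufficiently large finite field, including prime fields. The required field size does not depend on $N$.
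- In Section V we prove that $n(m-1)+1$ is necessary when $P\ge n(2m-1)$. The code must encode the matrices separately and decode additively, and is otherwise arbitrary.
- In Section VI we prove that $\kappa(n,m)$ is exactly optimal among linear codes of that form that store $1/m$ of each matrix and tolerate a straggler. Over large prime fields, nonlinear codes are thus exponentially better than linear codes.

The arithmetic in digit codes is classical evaluation and interpolation, as used for multiplying integers [6] and elements of extension fields [7]. Redundant residues and evaluations have been used before to protect integer arithmetic [8], [9]. The threshold $n(m-1)+1$ also occurs in Lagrange coded computing [10], for a batch of $m$ separate evaluations of a degree-$n$ polynomial. Our problem has a single instance, and the construction turns its digits into such a batch. For two matrices, spare precision has been used to lower the threshold [11], and subfields have been used to lower the download by contacting more workers [12]. The ideas borrowed for the converses are credited where they are used.

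## II. System Model and Problem Statement

### A. System model

We use the system of [1], which has a master node, $P$ workers and a fusion node. Let $\mathbb F$ be a field with $q$ elements and let $\mathcal M=\mathbb F^{N\times N}$. A *symbol* is an element of $\mathbb F$. The integers $n$ and $m$ are at least $2$, and the inputs are $\mathbf A_1,\dots,\mathbf A_n\in\mathcal M$.

**Definition 1 (Code).** A code has storage fractions $\mu_1,\dots,\mu_n>0$ with $\sum_i\mu_i\le n/m$. Worker $r$ receives the shares $E_{r,1}(\mathbf A_1),\dots,E_{r,n}(\mathbf A_n)$, where $E_{r,i}$ is any function on $\mathcal M$ with at most $q^{\mu_iN^2}$ values. The worker sends a function of its shares to the fusion node. The code is *symmetric* if every $\mu_i$ equals $1/m$.

Each worker thus stores at most $nN^2/m$ symbols, as in [1, Sec. VI].

**Definition 2 (Recovery threshold).** A code has recovery threshold $k\le P$ if, for every set $S$ of $k$ workers, the fusion node can obtain the product by applying some function to each message and adding the results. In that case there are $\mathcal M$-valued functions $f_{S,r}$ such that, for all inputs,

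$$\mathbf A_1\cdots\mathbf A_n=\sum_{r\in S}f_{S,r}\big(E_{r,1}(\mathbf A_1),\dots,E_{r,n}(\mathbf A_n)\big). \tag{2}$$

### B. Problem statement

We seek the least recovery threshold of any code, which we denote by $k^*$.

**Remark 1.** The definitions contain two restrictions: separate encoding and additive decoding. Interpolation is additive, so the codes of [1]–[5] satisfy both. Some restriction is needed. An unrestricted master could compute the product itself, and an unrestricted fusion node could collect the inputs from $m$ workers and multiply them. In [1], these schemes are excluded by requiring the master and fusion costs to be negligible next to a worker's cost as $N$ grows. Our constructions also meet that requirement. Our converses apply to Definitions 1 and 2, and we do not claim them for every scheme with inexpensive encoding and decoding.

## III. Digit Codes

### A. Motivating examples and summary of previous results

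**Example 1 ($n$-matrix code [1]; $n=4$, $m=2$, $k=7$).** The matrices $\mathbf A_1,\mathbf A_3$ are cut into two column blocks, and $\mathbf A_2,\mathbf A_4$ into two row blocks. The first pair is MatDot-encoded in a variable $x$. The second pair is encoded in $x^2$, which keeps its block indices apart from those of the first pair. The product has degree $2+4=6$, so seven responses suffice. Each further pair roughly doubles the degree. ∎

**Example 2 (Digit code; $n=4$, $m=2$, $k=5$).** Let $\mathbb K=\mathbb F_{2^8}$ and $\mathbb F=\mathbb K(\theta)=\mathbb F_{2^{16}}$. Write $\mathbf A_i=\mathbf A_{i,0}+\mathbf A_{i,1}\theta$, where $\mathbf A_{i,0}$ and $\mathbf A_{i,1}$ have entries in $\mathbb K$. Worker $r$ is assigned its own point $a_r\in\mathbb K$. It stores the four matrices $\mathbf A_{i,0}+\mathbf A_{i,1}a_r$, which have one byte per entry in place of two. Their product is the value at $a_r$ of

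$$\mathbf C(t)=\prod_{i=1}^4(\mathbf A_{i,0}+\mathbf A_{i,1}t).$$

Five responses determine $\mathbf C(t)$, and $\mathbf C(\theta)$ is the desired product. Each further matrix adds only one to the degree. ∎

The general result is the following.

**Theorem 1.** *Suppose $\mathbb F$ has a subfield $\mathbb K$ with $[\mathbb F:\mathbb K]=m$ and $|\mathbb K|\ge P\ge n(m-1)+1$. Then for every $N$ there is a symmetric code with recovery threshold $n(m-1)+1$ in which each worker sends $N^2/m$ symbols.*

We state the construction in a form that Section IV will also use. Fix $\theta\in\mathbb F$ and distinct points $a_1,\dots,a_P\in\mathbb F$. A *$d$-digit lift* assigns to each $z\in\mathbb F$ a polynomial $g_z\in\mathbb F[t]$ of degree less than $d$ with $g_z(\theta)=z$. Its *width* is

$$\max_r\big|\{g_z(a_r):z\in\mathbb F\}\big|.$$

**Construction 1 (Digit codes).** For each $i$, take a $d_i$-digit lift of width at most $q^{\mu_i}$. All lifts use the same $\theta$ and the same points $a_r$. Put $k=1+\sum_i(d_i-1)$.

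**Splitting of input entries:** Apply the $i$-th lift to every entry of $\mathbf A_i$. This gives a matrix polynomial $\mathbf G_i(t)$ with $\mathbf G_i(\theta)=\mathbf A_i$.

**Master node (encoding):** Send $\mathbf G_1(a_r),\dots,\mathbf G_n(a_r)$ to worker $r$.

**Worker nodes:** Worker $r$ returns $\mathbf C_r=\mathbf G_1(a_r)\cdots\mathbf G_n(a_r)$.

**Fusion node (decoding):** Given responses from a set $S$ of $k$ workers, output

$$\sum_{r\in S}\mathbf C_r\prod_{j\in S\setminus\{r\}}\frac{\theta-a_j}{a_r-a_j}. \tag{3}$$

**Lemma 1.** *Construction 1 has storage fractions $\mu_1,\dots,\mu_n$ and recovery threshold $k$.*

*Proof.* Each entry of $\mathbf G_i(a_r)$ takes at most $q^{\mu_i}$ values, so the share takes at most $q^{\mu_iN^2}$ values. The polynomial $\mathbf C(t)=\mathbf G_1(t)\cdots\mathbf G_n(t)$ has degree less than $k$ and satisfies $\mathbf C(a_r)=\mathbf C_r$. By Lagrange interpolation, (3) equals $\mathbf C(\theta)=\mathbf A_1\cdots\mathbf A_n$. ∎

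*Proof of Theorem 1.* Choose $\theta$ with $\mathbb F=\mathbb K(\theta)$, and choose the points $a_r$ in $\mathbb K$. Every $z\in\mathbb F$ equals $g_z(\theta)$ for a unique $g_z\in\mathbb K[t]$ of degree less than $m$. The values $g_z(a_r)$ lie in $\mathbb K$, so this lift has width at most $q^{1/m}$. Apply Lemma 1 with this lift for all $n$ matrices. The message $\mathbf C_r$ consists of $N^2$ elements of $\mathbb K$, which amounts to $N^2/m$ symbols. ∎

Table I compares the two families of codes for 64-bit entries.

**Table I.** Recovery thresholds over $\mathbb F_{2^{64}}$ with $m=8$. The digit code supports up to 256 workers.

| $n$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| $n$-matrix code [1] | 15 | 71 | 127 | 1023 | 65535 |
| Digit code | 15 | 22 | 29 | 43 | 71 |

**Remark 2.** The code of Theorem 1 is Lagrange coding [10] applied to the $m$ Galois conjugates of the input, placed at the conjugates of $\theta$. That batch is $m$ times as large as the input. The saving comes from the fact that its shares lie in $\mathbb K$.

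### B. Complexity analyses of digit codes

The following counts are for Theorem 1 and are in operations over $\mathbb K$.

**Encoding/decoding complexity:** Encoding evaluates $nN^2$ polynomials of degree less than $m$ at $P$ points, at cost $O(nmPN^2)$. The coefficients in (3) do not depend on $N$ or on the inputs. Once they are known, decoding costs $O(kmN^2)$.

**Each worker's computational cost:** The standard algorithm takes $\Theta(nN^3)$ operations. For fixed $n$, $m$ and $P$, encoding and decoding are negligible in comparison.

**Communication cost:** The master sends $nPN^2/m$ symbols. The fusion node receives $(n(m-1)+1)N^2/m<nN^2$ symbols. Since the product can be any matrix, every code needs at least $N^2$.

For two matrices over these fields, one code therefore has threshold $2m-1$ and a download within a factor of two of the minimum. Up to that factor, the trade-off exhibited by PolyDot codes [1, Sec. V] disappears.

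## IV. Digit Codes over Every Large Finite Field

A prime field has no proper subfield, but small integers can play the same role.

**Theorem 2.** *For all $n,m$ and $P\ge n(m-1)+2$ there is a number $q_0$ with the following property. Over every finite field of size $q\ge q_0$, and for every $N$, there is a code with recovery threshold $n(m-1)+2$. If $P\ge nm+1$, there is also a symmetric code with recovery threshold $nm+1$.*

**Example 3 (Prime field; two digits).** Let $q=p\ge P$, $\theta=\lceil\sqrt p\,\rceil$ and $a_r=r-1$. Write $z\in\{0,\dots,p-1\}$ as $z_0+z_1\theta$ with $0\le z_0,z_1<\theta$. The share $z_0+z_1a_r$ is an integer less than $\theta P$. It occupies half a word plus about $\log_2P$ bits. ∎

To pay for the extra bits, we give one matrix an additional digit. This requires a single $\theta$ that works both for $m$ digits and for $m+1$ digits.

**Lemma 2.** *Fix $m$ and $P$, and let $q\to\infty$ through prime powers. There are $\theta\in\mathbb F$ and distinct $a_1,\dots,a_P\in\mathbb F$ that admit a $d$-digit lift of width at most $q^{1/d+o(1)}$ for both $d=m$ and $d=m+1$.*

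*Proof.* Write $q=p^e$ and $\mathbb F=\mathbb F_p(y)$. We first find points $a_r$ and digit sets $\Delta_d\subseteq\mathbb F$ such that

$$|\Delta_d|\ge q^{1/d},\qquad |\Delta_d+a_r\Delta_d+\dots+a_r^{d-1}\Delta_d|\le q^{1/d+o(1)}. \tag{4}$$

*Case 1: $\log_2p\ge e$.* Here $\log_2p\ge\sqrt{\log_2q}$, so the points $a_r=r-1$ are distinct for large $q$. Put $B=\lceil p^{1/d}\rceil$. Let $\Delta_d$ consist of the elements whose coordinates in the basis $1,y,\dots,y^{e-1}$ lie in $\{0,\dots,B-1\}$. Each coordinate of an element of the sumset is represented by a nonnegative integer less than $BP^{d-1}$. The sumset therefore has size at most

$$(2P^{d-1}p^{1/d})^e=q^{1/d+\log(2P^{d-1})/\log p}.$$

*Case 2: $e>\log_2p$.* Here $e>\sqrt{\log_2q}$, so the points $a_r=y^{r-1}$ are distinct for large $q$. Let $\Delta_d$ be the $\mathbb F_p$-span of the $y^j$ with $0\le j<\lceil e/d\rceil$. The sumset lies in the span of the $y^j$ with $0\le j<\lceil e/d\rceil+(d-1)(P-1)$. Its size is at most $q^{1/d+dP/e}$.

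This proves (4). Next we choose $\theta$. Let $\mathcal G_d$ be the set of polynomials of degree less than $d$ with all $d$ coefficients in $\Delta_d$, so that $|\mathcal G_d|\ge q$. Let $Z_d(\theta)$ count the pairs $(g,g')\in\mathcal G_d^2$ with $g(\theta)=g'(\theta)$. Distinct polynomials in $\mathcal G_d$ agree at no more than $d-1$ points. For uniform $\theta$, this gives

$$\mathbb E\,Z_d\le|\mathcal G_d|+\frac{(d-1)|\mathcal G_d|^2}{q}\le\frac{d\,|\mathcal G_d|^2}{q}.$$

By Markov's inequality, some $\theta$ satisfies $Z_d(\theta)\le 3d|\mathcal G_d|^2/q$ for both values of $d$. By Cauchy–Schwarz, the set $I_d=\{g(\theta):g\in\mathcal G_d\}$ then has at least $q/(3d)$ elements.

Take $\lfloor 3d\ln q\rfloor+1$ independent uniform translates of $I_d$. They all miss a given element with probability less than $1/q$. Hence there is a set $\Gamma_d$ of size $q^{o(1)}$ with $\Gamma_d+I_d=\mathbb F$.

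For each $z$, choose $\gamma\in\Gamma_d$ and $g\in\mathcal G_d$ with $z=\gamma+g(\theta)$, and set $g_z=\gamma+g$. The value $g_z(a_r)$ lies in the sum of $\Gamma_d$ and the sumset in (4). This gives the stated width. ∎

*Proof of Theorem 2.* Use Construction 1 with the $(m+1)$-digit lift for $\mathbf A_1$ and the $m$-digit lift for the other matrices. The storage fractions add up to

$$\frac1{m+1}+\frac{n-1}m+o(1)=\frac nm-\frac1{m(m+1)}+o(1),$$

which is at most $n/m$ for large $q$. By Lemma 1, the threshold is $1+m+(n-1)(m-1)=n(m-1)+2$. Using $m+1$ digits for every matrix gives widths at most $q^{1/m}$ and threshold $nm+1$. ∎

**Remark 3.** The lifts of Lemma 2 are not explicit, but they do not depend on $N$. With the other parameters fixed, encoding and decoding take $O(N^2)$ steps. Each worker multiplies $N\times N$ matrices over $\mathbb F$ and sends at most $N^2$ symbols. Over a prime field with $p\ge(2P^m)^{m(m+1)}$, the symmetric code can be made explicit. Use ordinary digits in base $\theta=\lceil p^{1/(m+1)}\rceil$ and take $a_r=r-1$. The width is at most $\theta P^m\le p^{1/m}$.

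## V. A Converse for Arbitrary Encoders and Workers

The next theorem assumes no linearity of the functions $E_{r,i}$ or $f_{S,r}$. It also places no limit on the workers' computation or on the length of their messages.

**Theorem 3.** *Over any finite field and for any $N$, consider a code with recovery threshold $k$ in the sense of Definitions 1 and 2.*

*(a) If $P\ge n(2m-1)$, then $k\ge n(m-1)+1$.*

*(b) If the code is symmetric, then $k\ge n\lfloor m/4\rfloor+1$ for every $P$, even when $P=k$.*

*Proof.* See Appendix A. ∎

The proof finds one perturbation of each input such that each of $n(m-1)$ workers is blind to at least one perturbation, while the product of the perturbations is nonzero. The same principle underlies the product Singleton bound for linear codes [13] and the converse in [10]. Here the shares are nonlinear, and even large spaces of matrices can multiply to zero. An entropy inequality deals with the first difficulty, and an average over paths through the matrices deals with the second.

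Theorems 1–3 together give the following.

**Corollary 1.** *Fix $n,m$ and $P\ge n(2m-1)$. Over every sufficiently large finite field and for every $N$,*

$$n(m-1)+1\le k^*\le n(m-1)+2.$$

*If $\mathbb F$ has degree $m$ over a subfield with at least $P$ elements, then $k^*=n(m-1)+1$.*

## VI. Why Do Linear Codes Need Exponentially Many Workers?

### A. The exact threshold of linear codes

In this section $\mathbb F$ may be any field, and $\mathbb K$ is a subfield with $[\mathbb F:\mathbb K]=\ell<\infty$. We identify $\mathcal M$ with $\mathbb K^{\ell N^2}$ and measure storage by counting coordinates over $\mathbb K$.

**Definition 3 (Algebraic code).** A code is *$\mathbb K$-algebraic* if

1. each $E_{r,i}$ is a polynomial map over $\mathbb K$ with at most $\ell\mu_iN^2$ coordinates,
2. each $f_{S,r}$ is a polynomial map over $\mathbb K$, and
3. equation (2) is an identity of formal polynomials.

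It is *$\mathbb K$-linear* if the $E_{r,i}$ are linear and the $f_{S,r}$ are multilinear over $\mathbb K$.

For linear codes, the third condition follows from correctness on all inputs. No block structure is assumed, and the workers need not multiply matrices. The codes of [1] are $\mathbb F$-linear.

**Theorem 4.** *For every $N$, a $\mathbb K$-algebraic code with recovery threshold $k<P$ satisfies $k\ge2\ell(m/\ell)^{n/2}-1$. If the code is symmetric, then*

$$k\ge\ell\left(\frac m\ell\right)^{\lceil n/2\rceil}+\ell\left(\frac m\ell\right)^{\lfloor n/2\rfloor}-1. \tag{5}$$

*In particular, a symmetric $\mathbb F$-algebraic code with $k<P$ has $k\ge\kappa(n,m)$.*

*Proof.* See Appendix B. ∎

The $n$-matrix codes of [1] exist when $m$ divides $N$ and $|\mathbb F|>P\ge\kappa(n,m)$. Theorem 4 shows that they are exactly optimal among symmetric $\mathbb F$-algebraic codes, for both parities of $n$. The case of two matrices with linear combinations of the MatDot blocks is due to [3].

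Digit codes avoid the exponential bound in two different ways. The code of Theorem 1 is linear only over a subfield with $\ell=m$, where (5) reduces to $2m-1$. The prime-field code of Theorem 2 satisfies (2) as an identity of functions, and not as an identity of formal polynomials.

### B. Combining digits and blocks

When $\ell<m$, we can split entries into $\ell$ digits and obtain the remaining compression from blocks.

**Theorem 5.** *Suppose $\ell$ divides $m$ and $m/\ell$ divides $N$. Put $\kappa=\kappa(n,m/\ell)$ and $k=(n(\ell-1)+1)\kappa$. If $|\mathbb K|\ge P\ge k$, there is a symmetric $\mathbb K$-linear code with recovery threshold $k$. This is within a factor $n$ of the optimum among symmetric $\mathbb K$-algebraic codes.*

*Proof.* We use the following fact from [1, Sec. VI and App. A], which holds over every field and is trivial when $m=\ell$. There are matrix polynomials $p_i(\mathbf A;x)$ whose coefficients are either zero or fixed blocks of $\mathbf A$ with $N^2\ell/m$ entries. The product $\prod_ip_i(\mathbf A_i;x)$ has degree less than $\kappa$, and the blocks of $\mathbf A_1\cdots\mathbf A_n$ occur at fixed positions among its coefficients.

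First suppose $\mathbb F=\mathbb K(\theta)$, as is always the case for finite fields. Lift $\mathbf A_i$ to a matrix $\mathbf G_i(t)$ over $\mathbb K[t]$ of degree less than $\ell$, as in Theorem 1. Apply the fact above over $\mathbb K(t)$. The polynomial

$$\mathbf Q(x,t)=\prod_ip_i(\mathbf G_i(t);x)$$

has degree less than $\kappa$ in $x$ and at most $n(\ell-1)$ in $t$. Its coefficients determine $\prod_i\mathbf G_i(t)$ linearly, and hence the desired product.

The substitution $t=x^\kappa$ keeps the monomials of $\mathbf Q$ distinct and gives degree less than $k$. Choose distinct $a_r\in\mathbb K$, and let worker $r$ store and multiply the matrices $p_i(\mathbf G_i(a_r^\kappa);a_r)$. Each has $N^2\ell/m$ entries in $\mathbb K$, and any $k$ responses determine $\mathbf Q$ by interpolation.

For optimality, a code with threshold $P$ is no better than ours. Any other symmetric $\mathbb K$-algebraic code has threshold at least $\ell(\kappa+1)-1\ge\ell\kappa\ge k/n$, by (5).

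The construction uses the generator $\theta$. Theorem 5 is therefore claimed only for simple extensions $\mathbb F=\mathbb K(\theta)$, which narrows the standing assumption of this section. These include all finite extensions of finite fields and of fields of characteristic zero. ∎

## VII. Discussion and Future Work

Over large finite fields, one round suffices to multiply $n$ matrices with about $nm$ successful workers. For $P\ge n(2m-1)$, Corollary 1 determines the optimum to within one worker among codes with separate encoding and additive decoding. Theorem 4 shows that no better choice of blocks or of $\mathbb F$-linear combinations could have removed the exponential dependence on $n$.

### A. Other polynomial computations

Lemma 1 uses only the degree of the product. Over the fields of Theorem 1, any polynomial map of total degree $n$ can therefore be evaluated on a single input with storage fraction $1/m$ and threshold $n(m-1)+1$. For the tensor product $\mathbf A\otimes\mathbf B$, this lowers the threshold $m^2$ of [1, Sec. VII] to $2m-1$. It does not settle the question raised there about decoding cost.

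### B. Small fields and general decoders

Theorem 1 needs entries of at least $m\log_2P$ bits, and Theorem 2 needs more. Theorem 4 shows that long words are necessary for codes that are linear over a subfield: if $\ell\le m/2$, the threshold is still exponential in $n$. For arbitrary codes over a fixed small field such as $\mathbb F_2$, we know neither a subexponential construction nor a lower bound beyond Theorem 3. It also remains open whether Theorem 3(a) holds for smaller $P$, or for all fusion nodes of low complexity.

## Appendix A: Proof of Theorem 3

For a set $S$ of workers, define

$$U_i(S)=\operatorname{span}_{\mathbb F}\{\mathbf A-\mathbf A':E_{r,i}(\mathbf A)=E_{r,i}(\mathbf A')\text{ for all }r\in S\}.$$

Then $U_i(\emptyset)=\mathcal M$, and $U_i(S)$ can only shrink as $S$ grows. The shares of $\mathbf A_i$ held by $S$ determine the coset $\mathbf A_i+U_i(S)$.

Lemma 3 shows that certain products of these spaces vanish. Lemma 4 bounds their dimensions from below, and Lemma 5 gives a way to find nonzero products.

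**Lemma 3.** *If $|S_1\cup\dots\cup S_n|\ge k$, then $\mathbf B_1\cdots\mathbf B_n=0$ for all $\mathbf B_i\in U_i(S_i)$.*

*Proof.* By multilinearity, we may assume $\mathbf B_i=\mathbf A_i^{(0)}-\mathbf A_i^{(1)}$, where the two matrices have the same shares on $S_i$. Then

$$\mathbf B_1\cdots\mathbf B_n=\sum_{\epsilon\in\{0,1\}^n}(-1)^{\epsilon_1+\dots+\epsilon_n}\mathbf A_1^{(\epsilon_1)}\cdots\mathbf A_n^{(\epsilon_n)}.$$

Expand each product on the right by (2), using one fixed $k$-subset $S$ of $\bigcup_iS_i$. Every $r\in S$ belongs to some $S_i$. The term of that worker does not depend on $\epsilon_i$, so its alternating sum is zero. ∎

For part (a), put $w=2m-1$ and choose disjoint sets of workers $W_1,\dots,W_n$, each of size $w$. For $0\le s\le w$, define

$$U_i^s=\sum_{S\subseteq W_i,\ |S|=s}U_i(S),\qquad u_{i,s}=\frac{\dim U_i^s}{N^2}.$$

These spaces are nested: $\mathcal M=U_i^0\supseteq U_i^1\supseteq\dots\supseteq U_i^w$.

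**Lemma 4.** *For each $i$, $\ \sum_{s=1}^wu_{i,s}\ge2m-1-m^2\mu_i$.*

*Proof.* The first step follows the converse for multilevel diversity coding [14], [15]. We drop the index $i$ and take entropies to base $q$.

Let $\mathbf A$ be uniform on $\mathcal M$. Write $E_S$ for its shares on $S$, and let $Z_s=\mathbf A+U^s$. The coset $Z_s$ determines $Z_{s-1}$, and

$$H(Z_s\mid Z_{s-1})=(u_{s-1}-u_s)N^2.$$

Let $h_s(Z)$ be the average of $H(E_S\mid Z)/s$ over the $s$-subsets $S$ of $W$. Han's inequality [16], applied conditionally on $Z$, says that $h_s(Z)\ge h_{s+1}(Z)$ for $1\le s<w$. Every such $E_S$ determines $Z_s$, so the chain rule gives

$$h_s(Z_{s-1})=\frac{(u_{s-1}-u_s)N^2}{s}+h_s(Z_s).$$

Start from $\mu N^2\ge h_1(Z_0)$, and apply this identity and Han's inequality alternately. Since $h_w(Z_w)\ge0$, we obtain

$$\mu\ge\sum_{s=1}^w\frac{u_{s-1}-u_s}{s}.$$

Now $m^2/s\ge2m-s$, because $(m-s)^2\ge0$. Summing by parts and using $u_0=1$,

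$$m^2\mu\ge\sum_{s=1}^{2m-1}(2m-s)(u_{s-1}-u_s)=\sum_{s=1}^{2m-1}(1-u_s).$$

This is the claimed inequality. ∎

Index rows and columns by $\{0,\dots,N-1\}$. Give position $(v,v')$ of the $i$-th matrix the weight $N^iv'-N^{i-1}v$. For fixed $i$, these $N^2$ weights are distinct. The *leading position* of a nonzero matrix is the position of largest weight that holds a nonzero entry. The leading positions of a subspace are those of its nonzero elements. By Gaussian elimination, a subspace of dimension $d$ has exactly $d$ leading positions. A *path* is a sequence of indices $(v_0,\dots,v_n)$.

**Lemma 5.** *If $\mathbf B_i$ has leading position $(v_{i-1},v_i)$ for each $i$, then $\mathbf B_1\cdots\mathbf B_n\ne0$.*

*Proof.* Entry $(v_0,v_n)$ of the product is a sum over the paths with these endpoints. The weights along any such path telescope to $N^nv_n-v_0$.

Suppose a path contributes a nonzero term. Each of its steps then has weight at most that of the corresponding leading position. Since the totals agree, every step must be the leading position. The entry is therefore the product of the $n$ leading entries, which is nonzero. ∎

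*Proof of Theorem 3(a).* Choose a path uniformly at random. Let $s_i$ be the number of $s\in\{1,\dots,w\}$ for which $(v_{i-1},v_i)$ is a leading position of $U_i^s$. Because the spaces are nested, $(v_{i-1},v_i)$ is a leading position of $U_i^{s_i}$. This also holds when $s_i=0$.

Each pair $(v_{i-1},v_i)$ is uniform, so Lemma 4 gives

$$\mathbb E\sum_is_i=\sum_i\sum_{s=1}^wu_{i,s}\ge n(2m-1)-m^2\sum_i\mu_i\ge n(m-1).$$

Fix a path with $\sum_is_i\ge n(m-1)$. By Lemma 5, some matrices $\mathbf B_i\in U_i^{s_i}$ have a nonzero product. Expand each $\mathbf B_i$ according to the sum that defines $U_i^{s_i}$. At least one of the resulting products is nonzero. Its factors lie in spaces $U_i(S_i)$ with $S_i\subseteq W_i$ and $|S_i|=s_i$.

The sets $S_i$ are disjoint, so Lemma 3 forces $k>\sum_is_i\ge n(m-1)$. ∎

*Proof of Theorem 3(b).* Suppose $k\le n\lfloor m/4\rfloor$. Partition a set of $k$ workers into sets $S_1,\dots,S_n$, each of size at most $m/4$. The shares of $\mathbf A_i$ on $S_i$ take at most $q^{N^2/4}$ values and determine $\mathbf A_i+U_i(S_i)$. Hence at most $N^2/4$ positions fail to be leading positions of $U_i(S_i)$.

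Let $R_0$ be the set of all indices. Let $R_i$ be the set of $v'$ such that $(v,v')$ is a leading position of $U_i(S_i)$ for some $v\in R_{i-1}$. Then

$$|R_{i-1}|\,(N-|R_i|)\le N^2/4.$$

By induction, $|R_i|\ge N/2$ for all $i$. So some path consists entirely of leading positions. Lemma 5 then gives a nonzero product, which contradicts Lemma 3. ∎

## Appendix B: Proof of Theorem 4

We regard the product as a pairing between the odd-indexed and the even-indexed matrices. This is the partial derivative argument of Nisan and Wigderson [17]. For symmetric codes with $\ell=1$, a dimension count in this pairing already gives $k\ge m^{\lceil n/2\rceil}$. The exact threshold requires the next lemma, which measures the cost of making every worker dispensable. The extremal subspaces in its proof are those of a Harder–Narasimhan filtration [18].

**Lemma 6.** *Let $\beta$ be a bilinear form of rank $\rho\ge1$ on finite-dimensional spaces $V\times V'$ over $\mathbb K$. Let $X_r\subseteq V^*$ and $Y_r\subseteq V'^*$ be subspaces, for $1\le r\le k+1$. Suppose that $\beta\in\sum_{r\ne j}X_r\otimes Y_r$ for every $j$. Then*

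$$\frac1\rho\ge\frac1{\sum_r\dim X_r}+\frac1{\sum_r\dim Y_r}.$$

*Proof.* Restrict everything to $\rho$-dimensional subspaces of $V$ and $V'$ on which $\beta$ is nondegenerate. This cannot increase $\dim X_r$ or $\dim Y_r$, so we may assume $\dim V=\dim V'=\rho$.

For a subspace $L\subseteq V$, let $\xi(L)=\sum_r\dim(X_r|_L)$. By nondegeneracy, no nonzero vector is annihilated by all the $X_r$. Hence $\xi(L)\ge\dim L$. For $0\le\tau\le1$, put

$$\Phi(\tau)=\max_{L\subseteq V}\big(\dim L-\tau\,\xi(L)\big),$$

and let $L_\tau$ be a maximizer of least dimension. Define $\xi'$ and $L'_\tau\subseteq V'$ in the same way from the $Y_r$.

*Step 1: For $0<\tau<1$, the form $\beta$ vanishes on $L_\tau\times L'_{1-\tau}$.*

Write $L=L_\tau$ and $L'=L'_{1-\tau}$. We show that the sum of the spaces $X_r|_L\otimes Y_r|_{L'}$ is direct. Suppose that $\sum_rM_r=0$, where $M_r$ lies in the $r$-th space and has rank $s_r$, and suppose $s=\sum_rs_r>0$. Write

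$$M_r=\sum_{\alpha=1}^{s_r}\varphi_{r\alpha}\otimes\psi_{r\alpha}.$$

Here, for each $r$, the forms $\varphi_{r\alpha}\in X_r|_L$ are independent, and so are the forms $\psi_{r\alpha}\in Y_r|_{L'}$. Together these forms define maps $\varphi:L\to\mathbb K^s$ and $\psi:L'\to\mathbb K^s$. Their images are orthogonal under the standard dot product, so

$$\operatorname{rank}\varphi+\operatorname{rank}\psi\le s. \tag{6}$$

The space $L^\circ=\ker\varphi$ is a proper subspace of $L$. Restriction to $L^\circ$ annihilates $s_r$ independent elements of $X_r|_L$, so $\xi(L^\circ)\le\xi(L)-s$. Since $L$ is a maximizer of least dimension,

$$\operatorname{rank}\varphi=\dim L-\dim L^\circ>\tau\big(\xi(L)-\xi(L^\circ)\big)\ge\tau s.$$

In the same way, $\operatorname{rank}\psi>(1-\tau)s$. These two inequalities contradict (6), so the sum is direct.

The restriction of $\beta$ to $L\times L'$ therefore has a unique decomposition in this sum. By hypothesis its $j$-th component is zero for every $j$, which proves Step 1. Since $\beta$ is nondegenerate, it follows that

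$$\dim L_\tau+\dim L'_{1-\tau}\le\rho. \tag{7}$$

*Step 2: Integration over $\tau$.*

The function $\Phi$ is the maximum of finitely many affine functions. Outside a finite set of values of $\tau$, we have $\Phi'(\tau)=-\xi(L_\tau)$, and hence $\dim L_\tau=\Phi(\tau)-\tau\Phi'(\tau)$. Also $\Phi(1)=0$, and taking $L=0$ or $L=V$ gives $\Phi(\tau)\ge\max\{0,\rho-\tau\xi(V)\}$. Since $\xi(V)\ge\rho$, integration by parts yields

$$\int_0^1\dim L_\tau\,d\tau=2\int_0^1\Phi(\tau)\,d\tau\ge\frac{\rho^2}{\xi(V)}.$$

The same bound holds for $V'$. Integrating (7) now gives $\rho^2/\xi(V)+\rho^2/\xi'(V')\le\rho$, which is the claim. ∎

*Proof of Theorem 4.* We first reduce to a linear code. Translate the shares so that $E_{r,i}(0)=0$. In the formal identity (2), keep only the terms of degree exactly one in each $\mathbf A_i$. The left side is unchanged. On the right, each $E_{r,i}$ is replaced by its linear part and each $f_{S,r}$ by its multilinear part. So we may assume that the code is $\mathbb K$-linear.

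Let $h=\lceil n/2\rceil$. If $n$ is odd, append a variable matrix $\mathbf A_{n+1}\in\mathbb K^{N\times N}$. Let $V$ and $V'$ be the tensor products over $\mathbb K$ of the spaces of the odd-indexed and the even-indexed matrices, respectively. Fix a nonzero $\mathbb K$-linear map $\lambda:\mathbb F\to\mathbb K$, and define

$$\beta(\mathbf A_1\otimes\mathbf A_3\otimes\cdots,\ \mathbf A_2\otimes\mathbf A_4\otimes\cdots)=\lambda\big(\operatorname{tr}(\mathbf A_1\cdots\mathbf A_{2h})\big).$$

We claim that $\beta$ has rank $\ell N^{2h}$. Let $T$ be the $h$-th tensor power of $\mathcal M$ over $\mathbb F$. Both $V$ and $V'$ map onto $T$. For $V'$ with $n$ odd, this holds because $\mathbb K^{N\times N}$ spans $\mathcal M$ over $\mathbb F$, and scalars can be absorbed into $\mathbf A_2$.

The trace is a sum over closed paths of length $2h$. Any choice of the $h$ odd steps extends to exactly one closed path, and so does any choice of the $h$ even steps. In the standard bases, the trace pairing on $T\times T$ is therefore a permutation matrix. Composing it with $\lambda$ gives a nondegenerate pairing over $\mathbb K$. Hence $\beta$ has rank $\dim_{\mathbb K}T=\ell N^{2h}$.

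Now put

$$a=\prod_{i\le n,\ i\text{ odd}}\frac1{\ell\mu_i},\qquad b=\prod_{i\le n,\ i\text{ even}}\frac1{\ell\mu_i}.$$

Let $X_r\subseteq V^*$ be the tensor product, over odd $i$, of the spans of the coordinates of $E_{r,i}$. Define $Y_r\subseteq V'^*$ from the even $i$ in the same way. When $n$ is odd, its last factor is the space of all linear forms in $\mathbf A_{n+1}$. Then

$$\dim X_r\le N^{2h}/a,\qquad\dim Y_r\le N^{2h}/b.$$

If $n$ is odd, multiply (2) on the right by $\mathbf A_{n+1}$. In either case, apply $\lambda\circ\operatorname{tr}$. This shows that $\beta\in\sum_{r\in S}X_r\otimes Y_r$ for every set $S$ of $k$ workers. Since $P>k$, Lemma 6 applies to any $k+1$ workers and gives

$$k+1\ge\ell(a+b).$$

For a symmetric code, this is (5). In general, the inequality of arithmetic and geometric means gives $\prod_i\mu_i\le m^{-n}$. Hence $a+b\ge2\sqrt{ab}\ge2(m/\ell)^{n/2}$, which proves the remaining bound. ∎
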